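# ELLIPTIC ORBITS IN DELTA-RULE MEMORY: FULL CAPACITY FROM UNEVEN KEYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A delta-rule memory can keep several values under one key if its state moves along planar orbits between writes. With circular orbits, a $d$-dimensional state holds $d$ values only when the key has exactly the same energy in each of its $d/2$ planes. We ask whether elliptic orbits can make up for an uneven key, and how far from circular they must be. We prove that every key with no empty plane admits elliptic orbits that, under a constant clock, recall the last $d$ values of any stream exactly. The least possible geometric-mean distortion of these orbits is $1+o(1)$ times the ratio of the arithmetic to the geometric mean of the key's energies, uniformly over keys. For a random key, circular orbits hold at most $(1+o(1))\,d/\log d$ values, while elliptic orbits hold all $d$ at a distortion tending to $e^{\gamma}\approx1.78$. The proof shows that any positive weights summing to one are the residues of a rational function with real poles whose numerator is a Chebyshev polynomial.

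## 1 INTRODUCTION

Delta-rule models store associations in a matrix of fixed size, and each write replaces whatever the matrix held under the current key (Schlag et al., 2021; Yang et al., 2025). A repeated key therefore destroys its own history. Oscillatory Delta Networks (ODN; Anonymous, 2026) avoid this by transporting the state before each write. ODN-SO(2) rotates pairs of state rows, called oscillators, and ODN-SL(2) also learns the shape of each oscillator's orbit.

The ODN paper proves that one key can hold $d$ values, the most that the state allows. That result assumes that the key has equal energy in every oscillator. The assumption is necessary for rotations, and the architecture does not enforce it. The paper's capacity theory does not cover ODN-SL(2), although that variant recalls better in its experiments. In the trained language model, 98.45% of the SL(2) oscillators remain elliptic.

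An elliptic oscillator is a rotation seen in a skewed frame, so it might seem to add nothing to a linear memory. The delta rule, however, erases by an orthogonal projection, which depends on the frame. We show that this dependence removes the requirement of equal energies, and we determine the cost.

The results are as follows.

- **Full capacity for uneven keys.** With elliptic orbits, the capacity of a key is exactly twice the number of oscillators it occupies (Section 4.2).
- **A sharp price.** The least orbit distortion that gives capacity $d$ is asymptotically the reciprocal of the key's spectral flatness. The lower bound holds for every clock and extends to distinct keys.
- **A well-conditioned memory.** When the ratio of the largest to the smallest energy is bounded, the readout matrix and its inverse both have norm $O(\log d)$ (Appendix B.7).

## 2 RELATED WORK

**Phase-addressed memory.** Rotations are combined with delta writes in ODN, in Selective RoPE (Movahedi et al., 2026), and in Semidirect Fourier Delta Attention (Zhang, 2026). The closest result to ours is Proposition 3 of Anonymous (2026), which our construction recovers for equal energies. Guo et al. (2026) determine the exact capacity of Hebbian memory when the keys can be chosen freely. The obstruction for uneven keys is the real analogue of a bound of Korzekwa et al. (2019, Proposition 4) on distinguishable quantum states with a common diagonal. It applies to all block rotations, and we show that elliptic blocks escape it.

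**Non-normal recurrences.** Non-normal dynamics can improve the Fisher memory of a noisy linear network (Ganguli et al., 2008). Lee (2026) computes how an elliptic block redistributes that memory among input directions. These models have additive writes and no erasure.

**Pole placement and prescribed weights.** Exact recall of $d$ values makes the state transition nilpotent, as in deadbeat control (Van Dooren, 1984). For a bank of resonators with free gains, deadbeat gains follow from partial fractions (Péceli, 1986), and Appendix B.3 uses that classical calculation. Here the key fixes the real parts of the residues, so the frequencies must be solved for. General multiplicative inverse eigenvalue theorems work over algebraically closed fields (Rosenthal & Wang, 2001) and do not give real or elliptic solutions. Brouwer-type arguments place quadrature nodes with prescribed weights, at a constant-factor loss in degree and under an upper bound on the weights (Ehler et al., 2021). Our problem requires the full degree for arbitrary positive weights.

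## 3 TRANSPORTED DELTA MEMORY

### 3.1 Writes and Orbits

As in the ODN capacity analysis, retention and write strength equal one. Keys are unit row vectors in dimension $d=2m$, and the state obeys

$$S_t=T_tS_{t-1}+k_t^\top(v_t-k_tT_tS_{t-1}),\qquad T_t=\bigoplus_{r=1}^m\exp(\Delta_tA_r).\tag{1}$$

The steps $\Delta_t$ form the clock. The generators are

$$A_r=\omega_r\begin{bmatrix}\phi_r&-1+\psi_r\\1+\psi_r&-\phi_r\end{bmatrix},\qquad \omega_r>0,\qquad \delta_r=1-\phi_r^2-\psi_r^2.\tag{2}$$

The transport is *elliptic* if every $\delta_r>0$, and *circular* if every $\delta_r=1$.

### 3.2 Capacity, Distortion, and Flatness

A run of $N$ writes is *recalled exactly* if there are queries $q_1,\dots,q_N$ with $q_iS_N=v_i$ for all values and every prior state $S_0$. The prior state stands for whatever was written earlier. For circular transport, this definition agrees with zero matched-query error in Anonymous (2026). The *capacity* of a key is the longest run under that key that some transport and clock in the given class recall exactly.

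An orbit with axis ratio $b$ has $\delta_r^{-1/2}=(b+1/b)/2$. Let $\eta_r$ be the squared norm of the key's component in oscillator $r$. We define the *distortion* of a transport and the *flatness* of a key by

$$D=\Big(\prod_r\delta_r^{-1/2}\Big)^{1/m}\ge1,\qquad F(\eta)=m\Big(\prod_r\eta_r\Big)^{1/m}\le1.\tag{3}$$

The second quantity is the spectral flatness measure of signal processing (Gray & Markel, 1974). It equals one only for *flat* keys, those with every $\eta_r=1/m$.

## 4 UNEVEN KEYS AND ELLIPTIC ADDRESSING

This section states the results and outlines the construction. Appendix B contains the proofs.

### 4.1 Circular Orbits Need Flat Keys

Under rotations, exact recall requires orthonormal queries, and each query has the same energies as the key. A plane can carry at most two units of the energy of an orthonormal family. The circular capacity is therefore at most $2/\eta_{\max}$ for every spectrum and clock (Proposition 1). Only a flat key can reach $d$.

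### 4.2 Elliptic Orbits Restore Full Capacity

**Theorem 1 (full capacity and its price).** *There is a sequence $\varepsilon_d\to0$ such that the following hold for every even $d$ and every unit key $k$ with all $\eta_r>0$.*

*(a) Some elliptic transport $T$ with the constant clock $\Delta_t=1$ satisfies*

$$kT^{-n}S_t=v_{t-n},\qquad 0\le n<\min(d,t),\tag{4}$$

*for every prior state and every stream written under $k$, and has $D\le(1+\varepsilon_d)/F(\eta)$.*

*(b) Every elliptic transport that recalls $d$ writes under $k$ exactly, with any clock, has $D\ge1/F(\eta)$.*

For a key with empty oscillators, apply (a) to the occupied ones. Together with Proposition 1, this gives the elliptic capacity of every key as $2\,|\{r:\eta_r>0\}|$.

### 4.3 The Key Decides Where the Frequencies Go

Let $U$ be the monic Chebyshev polynomial of degree $m-1$ defined by $U(2\cos\theta)=\sin m\theta/\sin\theta$. Proposition 3 reduces (4) to finding distinct poles $x_r\in(-2,2)$ with

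$$\frac{U(x)}{\prod_r(x-x_r)}=\sum_r\frac{\eta_r}{x-x_r}.\tag{5}$$

The zeros and residues are prescribed, and the poles are unknown. Such problems need not have real solutions: with equal residues, the numerator must have a real-rooted antiderivative.

We sort the energies and assign the larger ones to slower oscillators. Equation (5) then becomes the equation of a leaky integrator driven by a sine wave, and sorting makes the leak nonnegative. Such an integrator crosses zero once in each half-period. A fixed point of the map from poles to crossings solves (5) (Proposition 5).

Sorting also makes the leak vary slowly, so almost all consecutive crossings are almost evenly spaced (Proposition 6). The product $DF$ is a negative power of the Vandermonde determinant of the transport's eigenvalues, normalized to equal one at even spacing. This gives the sharp constant.

## 5 EXAMPLES

**Four dimensions.** The key $k=(\sqrt3,0,1,0)/2$ has energies $(3/4,1/4)$, so circular orbits hold at most two values. The construction gives

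$$T=\frac1{\sqrt2}\begin{bmatrix}1&-1\\1&1\end{bmatrix}\oplus\frac1{\sqrt2}\begin{bmatrix}7/3&-3\\3&-3\end{bmatrix}.$$

For $n=1,2,3$, the upper-left entries of the two blocks of $T^{-n}$ are $(1,0,-1)/\sqrt2$ and $(-3,0,3)/\sqrt2$. Thus $kT^{-n}k^\top=0$, and four values are recalled exactly by Proposition 1.

**One dominant oscillator.** Let $\eta_1=3/4$ and let the other energies be equal. Circular orbits hold at most two values in any dimension. Since $F\to1/4$, elliptic orbits hold all $d$ at a least distortion of $4+o(1)$.

**A random key.** A uniformly random unit key has $\eta_r=E_r/\sum_sE_s$, where the $E_r$ are independent standard exponentials. In probability, $\max_rE_r/\log m\to1$ and $F\to\exp(\mathbb E\log E_1)=e^{-\gamma}$, with $\gamma$ the Euler–Mascheroni constant. The circular capacity is at most $(1+o(1))\,d/\log d$. The elliptic capacity is $d$, and its least distortion tends to $e^\gamma$, that of an ellipse with axis ratio about $3.25$.

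## 6 CONCLUSION

Orbit geometry can substitute for a flat key. Elliptic transport makes every occupied dimension available for exact recall, and the required distortion is asymptotically the reciprocal of the key's flatness.

The transport is tuned to one key, and we make no claim about its stability under changing keys or about whether training finds it. The frequencies $\omega_r$ are not subject to the cap used in the ODN implementation. The existence proof is not an algorithm, and we give no rate for $\varepsilon_d$.

## A NOTATION

The letter $C$ denotes an absolute constant, and $C_L$ a constant depending only on $L$. Both may change between occurrences.

| Symbol | Meaning |
|---|---|
| $\Phi_{j\leftarrow i}=T_j\cdots T_{i+1}$ | transport from write $i$ to write $j$ |
| $x(u)=2\cos(\pi u/m)$ | pole coordinate, for $0\le u\le m$ |
| $\ell(u)=\min(u,m-u)$ | distance to the ends of $[0,m]$ |
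| $a_r=r-1+t_r$ | position of oscillator $r$, with offset $t_r\in[0,1]$ |
| $\theta_r=\pi a_r/m,\quad x_r=x(a_r)$ | its angle per step and its pole |
| $P(x)=\prod_r(x-x_r)$ | denominator in (5) |
| $p(z)=z^mP(z+1/z)$ | monic polynomial with roots $\lambda=e^{\pm i\theta_r}$ |

## B PROOFS FOR UNEVEN KEYS AND ELLIPTIC ADDRESSING

### B.1 The Recall Criterion

**Proposition 1 (exact recall).** *A run of $N$ writes is recalled exactly if and only if*

$$k_i\Phi_{j\leftarrow i}^{-1}k_j^\top=0\qquad(1\le i<j\le N),\tag{6}$$

*and then $q_i=k_i\Phi_{N\leftarrow i}^{-1}$. For a repeated key this forces $N\le2|\{r:\eta_r>0\}|$. Under circular transport it also forces $N\le2/\eta_{\max}$.*

*Proof.* For every row $q$,

$$qS_j=qT_jS_{j-1}+(qk_j^\top)(v_j-k_jT_jS_{j-1}).$$

Since $k_iS_i=v_i$, applying this for $j=N,\dots,i+1$ proves sufficiency.

Conversely, suppose $qS_N=v_i$ identically. Independence from $v_N,\dots,v_{i+1}$ forces, in turn, $q\Phi_{N\leftarrow j}k_j^\top=0$ for all $j>i$. Hence $(q\Phi_{N\leftarrow i}-k_i)S_i=0$. The state $S_i$ can be any matrix, as one sees by choosing values with zero residual and varying $S_0$. So $q=k_i\Phi_{N\leftarrow i}^{-1}$, and (6) follows.

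Let $Q$ have rows $q_i$ and let $X$ have columns $\Phi_{N\leftarrow j}k_j^\top$. By (6),

$$QX\ \text{is unit lower triangular}.\tag{7}$$

Thus $Q$ has rank $N$. Its columns vanish on empty oscillators, which gives the first bound. For circular transport, $X=Q^\top$, so $QQ^\top=I$ and every column of $Q$ has norm at most one. The two columns of oscillator $r$ have total squared norm $N\eta_r$. □

### B.2 The Distortion Lower Bound

Let $B_r$ be the positive definite matrix with

$$B_r^2=\delta_r^{-1/2}\begin{bmatrix}1+\psi_r&-\phi_r\\-\phi_r&1-\psi_r\end{bmatrix}.$$

Then $\det B_r=1$ and $B_r^2+B_r^{-2}=2\delta_r^{-1/2}I$. With $J$ the rotation by $\pi/2$, we have $A_r=\omega_r\sqrt{\delta_r}\,JB_r^2$ and $B_rJB_r=J$. Consequently $B_r\exp(\Delta A_r)B_r^{-1}$ is the rotation by $\Delta\omega_r\sqrt{\delta_r}$.

**Proposition 2 (uneven keys require distortion).** *Suppose an elliptic transport with any clock exactly recalls $d$ writes with arbitrary unit keys. Let $\bar\eta_r$ be their average energy in oscillator $r$. Then $D\,F(\bar\eta)\ge1$.*

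*Proof.* Put $B=\bigoplus_rB_r$. By (7), $\det(QB^{-1})\det(BX)=1$. The two columns of $QB^{-1}$ and the two rows of $BX$ belonging to oscillator $r$ have total squared norms

$$\alpha_r=\sum_ik_{i,r}B_r^{-2}k_{i,r}^\top,\qquad \alpha_r'=\sum_ik_{i,r}B_r^{2}k_{i,r}^\top,$$

where $k_{i,r}$ is the corresponding component of $k_i$. Their sum is $4m\bar\eta_r\delta_r^{-1/2}$. Hadamard's inequality and the arithmetic–geometric mean inequality give

$$1\le\prod_r\frac{\alpha_r}2\cdot\frac{\alpha_r'}2\le\prod_r\frac{(m\bar\eta_r)^2}{\delta_r}=(DF)^d.\qquad\square$$

### B.3 From Poles to Orbits

**Proposition 3 (realizing the poles).** *Suppose (5) holds with $0<t_r<1$ for all $r$. Then some elliptic transport with $\delta_r=\sin^2\pi t_r$ satisfies (4) and*

$$\prod_{\lambda\ne\lambda'}|\lambda-\lambda'|=\Big(\frac d{DF}\Big)^d,\tag{8}$$

*where the product runs over ordered pairs of roots of $p$.*

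*Proof.* Write the key's component in oscillator $r$ as $\sqrt{\eta_r}(\cos\zeta_r,\sin\zeta_r)$, and set

$$(\phi_r,\psi_r)=\cos(\pi t_r)(\cos2\zeta_r,\sin2\zeta_r),\qquad \omega_r=\theta_r/\sin\pi t_r.$$

Then $(A_r/\theta_r)^2=-I$. The quadratic form of $A_r/\theta_r$ on that component equals $\eta_r\cot\pi t_r=\eta_r\cot m\theta_r$. For every integer $n$, therefore,

$$kT^{-n}k^\top=\sum_r\eta_r(\cos n\theta_r-\cot m\theta_r\sin n\theta_r)=\sum_r\eta_r\frac{\sin(m-n)\theta_r}{\sin m\theta_r}.$$

Taking residues in (5) gives $P'(x_r)=U(x_r)/\eta_r$. At $\lambda=e^{i\theta_r}$ it follows that

$$\lambda p'(\lambda)=\lambda^m(\lambda-\lambda^{-1})P'(x_r)=2i\,e^{im\theta_r}\sin(m\theta_r)/\eta_r.\tag{9}$$

Summing over conjugate pairs, we obtain

$$kT^{-n}k^\top=-\sum_\lambda\frac{\lambda^{n-1}}{p'(\lambda)}.\tag{10}$$

For $1\le n\le d-1$, the sum is the total residue of $z^{n-1}/p(z)$. It vanishes because this function is $O(|z|^{-2})$ at infinity. Proposition 1, applied to each window of at most $d$ writes, gives (4).

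Finally, (9) gives $|p'(\lambda)|=2\sqrt{\delta_r}/\eta_r$. Multiplying over all roots proves (8). □

### B.4 The Leak Rate

For $m=1$, the choice $a_1=1/2$ solves (5). From now on let $m\ge2$, and relabel the oscillators so that $\eta_1\ge\dots\ge\eta_m>0$. For $0<g\le1/2$, define the compact convex set

$$\mathcal K_g=\{a:\ a_1=\tfrac12,\quad r-1\le a_r\le r-g\ \text{ for }2\le r\le m\}.$$

Consecutive positions in $\mathcal K_g$ differ by at least $g$.

Given $a\in\mathcal K_g$, let $c(u)$ interpolate the values $c(a_r)=\eta_r$ linearly, with $c=\eta_m$ after $a_m$. On $[1/2,m]$ define

$$K(u,b)=\frac{|x'(u)|}{|x(u)-x(b)|},\qquad h(u)=|c'(u)|+\sum_s|\eta_s-c(u)|\,K(u,a_s),\qquad \mu=\frac hc.\tag{11}$$

We call $\mu$ the leak rate. Pointwise statements about $h$ and $\mu$ omit the finitely many points $a_s$.

With $\theta=\pi u/m$ and $\alpha=\pi b/m$,

$$K(u,b)=\frac\pi{2m}\,\frac{\sin\theta}{\left|\sin\frac{\theta-\alpha}2\right|\sin\frac{\theta+\alpha}2}.$$

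For $0<u<m$ and $b\in[0,m]\setminus\{u\}$, this formula gives four facts.

- **(K1)** $K\le\pi/|u-b|$. Indeed, $\sin\theta\le2\sin\frac{\theta+\alpha}2$ and $|\sin\frac{\theta-\alpha}2|\ge|u-b|/m$.
- **(K2)** If $\ell(u)\ge1/2$, then $K\ge1/\big(|u-b|(1+2|u-b|)\big)$. Use $\sin\frac{\theta+\alpha}2\le\sin\theta+|\theta-\alpha|/2$ and $\sin\theta\ge1/m$.
- **(K3)** $|\partial_u\log K|\le1/|u-b|+2/\ell(u)$. Differentiate the three sines and use $|\cot y|\le1/\operatorname{dist}(y,\pi\mathbb Z)$.
- **(K4)** $K$ decreases as $b$ moves away from $u$, and it increases in $u$ when $u<b$. The integral of $K(u,\cdot)$ over $[0,b]$ for $b<u$, or over $[b,m]$ for $b>u$, equals $\log\big(\sin\frac{\theta+\alpha}2/|\sin\frac{\theta-\alpha}2|\big)$. These statements follow by differentiation.

**Proposition 4 (sorted energies give a regular leak).** *The following hold uniformly in $m$, $\eta$, and $a\in\mathcal K_g$.*

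*(i) There is an absolute constant $C_0\ge1$ such that $h(u)\le(C_0/g)\,h(u')$ whenever $u,u'\in[1/2,m-1/2]$ and $|u-u'|\le3$.*

*(ii) For each $\epsilon>0$ there is $R=R(\epsilon,g)\ge4$ such that $\ell(u)\ge R$ and $|u-u'|\le3$ imply*

$$|h(u')-h(u)|\le\epsilon h(u),\qquad|c(u')-c(u)|\le\epsilon h(u).$$

*(iii) For each $\epsilon>0$ and $R\ge1$ there is $R'=R'(\epsilon,R,g)>R$ such that, if $m\ge2R'$,*

$$\int_{1/2}^R\mu\le\epsilon\int_R^{R'}\mu.$$

*Proof.* For $1\le i<m$, let $\chi_i$ equal one up to $a_i$, zero from $a_{i+1}$ on, and be linear in between. Then $c=\eta_m+\sum_i(\eta_i-\eta_{i+1})\chi_i$. All the $\chi_i$ are nonincreasing, so the absolute values in (11) add:

$$h=\sum_i(\eta_i-\eta_{i+1})h_i,\qquad h_i(u)=|\chi_i'(u)|+\sum_s|\chi_i(a_s)-\chi_i(u)|\,K(u,a_s).$$

The coefficients are nonnegative, so it suffices to estimate each $h_i$.

*Away from the step.* We have $h_i(u)=\sum_{s\le i}K(u,a_s)$ for $u>i+1$, and $h_i(u)=\sum_{s>i}K(u,a_s)$ for $u<i-1$. By (K3),

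$$|(\log h_i)'(u)|\le\frac1{|u-i|}+\frac2{\ell(u)}\qquad(|u-i|>1).\tag{12}$$

*Near the step.* For an integer $L\ge1$, $|u-i|\le L$, and $\ell(u)\ge1/2$, we claim that

$$\max\{1/C_L,\ \log\ell(i)-C_L\}\le h_i(u)\le\log\ell(i)+C_L/g.\tag{13}$$

Put $b=i-L-2$ and consider the left sum $\sum_{s\le b}K(u,a_s)$. If $b\ge1$, monotonicity shows that it differs from $\int_0^bK(u,\cdot)$ by at most $K(u,b)\le\pi/2$. By (K4), the integral is

$$\log\frac{\ell((u+b)/2)}{(u-b)/2}+O(1).$$

The denominator lies in $[1,L+1]$. The numerator is at least one and is within $L+1$ of $\ell(i)$. Hence the left sum is within $C_L$ of $\log\ell(i)$. This also holds when the sum is empty, since then $\ell(i)\le L+2$. By symmetry, the same estimate holds for the right sum over $s>i+L+2$.

These two sums enter $h_i$ with weights $1-\chi_i(u)$ and $\chi_i(u)$. At most $2L+5$ other terms remain. Each lies in $[0,\pi/g]$, by (K1) and because $\chi_i$ is $(1/g)$-Lipschitz. The terms $s=i,i+1$ total at least $\min\{K(u,a_i),K(u,a_{i+1})\}$, which is at least $1/C_L$ by (K2). This proves (13).

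*Part (i).* If $|u-i|>4$, integrating (12) gives $h_i(u)\le e^{15}h_i(u')$. Otherwise apply (13) with $L=7$ at both points.

*Part (ii).* Choose an integer $L\ge5$ with $e^{9/(L-3)}\le1+\epsilon$, and take $R>L$. If $|u-i|>L$, then $\chi_i(u')=\chi_i(u)$, and (12) gives $|h_i(u')-h_i(u)|\le\epsilon h_i(u)$. Otherwise, (13) with $L+3$ gives

$$|h_i(u')-h_i(u)|\le C_L/g,\qquad h_i(u)\ge\log(R-L)-C_L.$$

Also $|\chi_i(u')-\chi_i(u)|\le1$. Both differences are at most $\epsilon h_i(u)$ once $R$ is large.

*Part (iii).* Since $c$ is nonincreasing, it suffices to prove the inequality with each $h_i$ in place of $\mu$. Choose an integer $I\ge R+R/\epsilon$, and take $R'>I+1$.

If $i>I$, then $h_i$ increases on $[1/2,I)$ by (K4). Hence $\int_{1/2}^Rh_i\le\epsilon\int_R^Ih_i$.

If $i\le I$, then (13) bounds $\int_{1/2}^Rh_i$ in terms of $I$ and $g$. For $I+1<u\le m/2$,

$$h_i(u)\ge K(u,0)=\frac\pi m\cot\frac{\pi u}{2m}\ge\frac1u.$$

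The integral of $1/u$ diverges, so a large enough $R'$ works. □

### B.5 Placing the Poles

**Proposition 5 (arbitrary residues with Chebyshev zeros).** *Let $g=1/(15C_0)$. For every sorted positive probability vector $\eta$, some $a\in\mathcal K_g$ with all $t_r>0$ satisfies (5).*

*Proof.* Given $a\in\mathcal K_g$, put $w(u)=\exp\int_{1/2}^u\mu$, and solve

$$Y'+\mu Y=-\pi\sin\pi u,\qquad Y(1/2)=0.\tag{14}$$

Then $(wY)'=-\pi w\sin\pi u$. Integration by parts gives

$$Y(u)=\cos\pi u-M(u),\qquad M(u)=\frac1{w(u)}\int_{1/2}^u w'(\xi)\cos\pi\xi\,d\xi.\tag{15}$$

Since $w'\ge0$, we have $|M|\le1-1/w<1$. Thus $|Y|\le2$, and $(-1)^jY(j)>0$ at each integer $1\le j\le m$. For $2\le r\le m$, the function $wY$ is strictly monotone on $[r-1,r]$. It therefore has a unique zero $a_r^*\in(r-1,r)$. Set $a_1^*=1/2$.

*The map $a\mapsto a^*$ is continuous.* For fixed $\eta$, (K1) bounds $\mu$ uniformly over $\mathcal K_g$. Convergence of the positions gives convergence of $\mu$ almost everywhere, and hence uniform convergence of $w$ and $Y$. Uniqueness of the zeros gives continuity.

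*The map preserves $\mathcal K_g$.* We have $M'=\mu Y$, and $(-1)^rY\le0$ on $[r-1,a_r^*]$. Therefore

$$\cos\pi(r-a_r^*)=(-1)^rM(a_r^*)\le(-1)^rM(r-1).\tag{16}$$

Within $[1/2,r-1]$, the function $(-1)^r\cos\pi\xi$ is positive only on the intervals $I_j=(j-\frac12,j+\frac12)$ with $1\le j\le r-2$ and $j\equiv r\pmod2$. Pair each $I_j$ with $I_j'=(j+\frac12,j+1)$. All these intervals are disjoint and lie in $[1/2,r-1]$.

Now $w'=(w/c)h$, and $w/c$ is nondecreasing. Proposition 4(i) therefore gives

$$\int_{I_j}w'\le\Gamma\int_{I_j'}w',\qquad\Gamma=2C_0/g.$$

It follows from (15) that $(-1)^rM(r-1)\le\Gamma/(1+\Gamma)$. By (16),

$$\frac{\pi^2}2(r-a_r^*)^2\ge\frac1{1+\Gamma}\ge\frac g{3C_0}.$$

Hence $(r-a_r^*)^2\ge g/(15C_0)=g^2$, as required.

*A fixed point solves (5).* Brouwer's theorem gives a point with $a=a^*$. Define

$$\widetilde U(x)=P(x)\sum_s\frac{\eta_s}{x-x_s},\qquad y(u)=\frac m2\,c(u)P(x(u)).$$

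Because the energies are sorted,

$$|\eta_s-c(u)|\,K(u,a_s)=(\eta_s-c(u))\frac{x'(u)}{x(u)-x_s},\qquad |c'|=-c'.$$

Substituting these into (11) gives $y'+\mu y=\frac m2x'(u)\widetilde U(x(u))$. The right side of (14) equals $\frac m2x'(u)U(x(u))$. Thus

$$\big(w(y-Y)\big)'=\frac m2\,w(u)\,x'(u)\,(\widetilde U-U)(x(u)).$$

The right side is continuous, and $y-Y$ vanishes at all $m$ positions. By Rolle's theorem, $\widetilde U-U$ has at least $m-1$ zeros. Both polynomials are monic of degree $m-1$, so they are equal. This proves (5), and it also shows that $y=Y$ on $[1/2,m]$. □

### B.6 Even Spacing and the Sharp Constant

Fix $g$ as in Proposition 5, and let $a$ be any fixed point from its proof.

**Proposition 6 (interior gaps tend to one).** *For every $\epsilon_0>0$ there is $R_0$, independent of $m$ and $\eta$, such that $|t_{r+1}-t_r|\le\epsilon_0$ whenever $R_0\le r\le m-R_0$.*

*Proof.* For a flat key, $\mu=0$ and every $t_r=1/2$. Otherwise $\mu>0$ on $[1/2,m)$, and we put $\tau=1/\mu=c/h$.

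Let $0<\epsilon\le1/2$. Take $R$ from Proposition 4(ii), and take $R'$ from part (iii) applied with $R+1$. For $\ell(u)\ge R$ and $|u-u'|\le3$, part (ii) gives

$$|\tau(u')-\tau(u)|\le\frac{\epsilon\,(h(u)+c(u))}{h(u')}\le2\epsilon\,(1+\tau(u)).\tag{17}$$

If $\tau\le\tau_0$ on $[u'-1,u']$, then (14) gives $|Y(u')|\le2e^{-1/\tau_0}+\pi\tau_0\le4\tau_0$. Combining this with (17),

$$|Y(u')|\le8(\tau(u)+\epsilon)\qquad(u-2\le u'\le u,\ \ \ell(u)\ge R).\tag{18}$$

*The response is nearly antiperiodic.* Let $Z(u)=Y(u)+Y(u+1)$. The two forcing terms cancel, leaving

$$Z'(u)=-\mu(u+1)\big(Z(u)-E(u)\big),\qquad E(u)=\Big(1-\frac{\tau(u+1)}{\tau(u)}\Big)Y(u).\tag{19}$$

Let $u\in[R,m-R]$. Since $c$ is nonincreasing, $0<\tau(u+1)/\tau(u)\le h(u)/h(u+1)\le2$. If $\tau(u)\le\epsilon$, then (18) gives $|E|\le|Y|\le16\epsilon$. Otherwise $|Y|\le\min(2,16\tau)$, and (17) gives

$$|E|\le2\epsilon(1+1/\tau)|Y|\le36\epsilon.$$

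Put $\nu=\int_{R+1}^{R'}\mu$. By (15), $Z(R)=-M(R)-M(R+1)$. Also $|M(u)|\le1-1/w(u)\le\int_{1/2}^u\mu$. Proposition 4(iii) therefore gives $|Z(R)|\le2\epsilon\nu$. Solving (19), we find

$$|Z(u)|\le36\epsilon+2\epsilon\nu e^{-\nu}\le37\epsilon\qquad(R'\le u\le m-R).\tag{20}$$

*Consecutive zeros are nearly one apart.* Let $R'+1\le r\le m-R'$. Put $s=|t_{r+1}-t_r|$ and $\Theta=\frac12\log(1/\epsilon)$. We use the fact that $\pi|\sin\pi\xi|$ has integral at least $1-\cos\pi b\ge2b^2$ over any interval of length $b$ between consecutive integers.

Suppose first that $\mu\le\Theta$ on $[r,r+1]$. Since $Y(a_r)=0$, (20) gives $|Y(a_r+1)|\le37\epsilon$. Integrating $(wY)'$ between $a_{r+1}$ and $a_r+1$ gives $|Y(a_r+1)|\ge2s^2e^{-\Theta}$. Hence $s^2\le19\sqrt\epsilon$.

Otherwise $\tau<1/\Theta$ somewhere in $[r,r+1]$. Then (18) gives $|Y(j)|\le8(1/\Theta+\epsilon)$ for $j=r-1,r$. Since $w$ is nondecreasing, integration over $[j,a_{j+1}]$ gives $|Y(j)|\ge2t_{j+1}^2$. Hence $s^2\le4(1/\Theta+\epsilon)$.

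Both bounds tend to zero with $\epsilon$. □

**Proof of Theorem 1.** Part (b) is Proposition 2. Propositions 3 and 5 give (4), so it remains to bound $DF$.

Extend the positions to all integers by $a_{1-r}=-a_r$ and $a_{r+d}=a_r+d$. We still have $a_r\in(r-1,r)$, and all gaps are at least $g$. The offsets $t_r$ are $d$-periodic, and the roots of $p$ are $e^{2\pi ia_r/d}$ for $1\le r\le d$. Define

$$\sigma^2=\frac1d\sum_{r=1}^d(t_{r+1}-t_r)^2\le1.$$

By Proposition 6, $\sigma\to0$ as $d\to\infty$, uniformly over keys.

Let $f(y)=\log(2\sin(\pi y/d))$, so that $\sum_{n=1}^{d-1}f(n)=\log d$. Equation (8) becomes

$$\log(DF)=\sum_{n=1}^{d-1}\frac1d\sum_{r=1}^d\big[f(n)-f(n+t_{r+n}-t_r)\big].$$

Expand $f$ about $n$. The linear terms sum to zero by periodicity. Put $n_*=\min(n,d-n)$. The gap bound gives $\min(y,d-y)\ge gn_*$ between the two arguments of $f$, so $|f''|\le\pi^2/(4g^2n_*^2)$ there. Since the offsets lie in $(0,1)$, the triangle inequality gives

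$$\frac1d\sum_r(t_{r+n}-t_r)^2\le\min(1,n_*^2\sigma^2).$$

Consequently,

$$\log(DF)\le\frac{\pi^2}{8g^2}\cdot2\sum_{j\ge1}\min(j^{-2},\sigma^2)\le\frac{\pi^2\sigma}{2g^2}.$$

The right side is bounded and tends to zero uniformly over keys. □

### B.7 Conditioning

Let $Q$ and $X$ be as in (7), with $N=d$. The matrix $Q$ maps the state to the last $d$ values. Its norm bounds the amplification of state errors at readout, and $\|Q^{-1}\|$ bounds the size of the state relative to those values.

**Proposition 7 (bounded queries and states).** *Let $\Lambda=\eta_{\max}/\eta_{\min}$. The constructed transport satisfies*

$$\delta_r^{-1/2}\le C\frac{\eta_{\max}}{\eta_r}\log d,\qquad\|Q\|\le C\Lambda\log d,\qquad\|Q^{-1}\|\le C\Lambda^2\log d.$$

*Proof.* We have $\delta_1=1$. For $r\ge2$, evaluate (5) at the zero $x(r-1)$ of $U$. Facts (K1) and (K2) give

$$\frac{\eta_r}{3t_r}\le\sum_{s\ge r}\eta_sK(r-1,a_s)=\sum_{s<r}\eta_sK(r-1,a_s)\le\frac\pi g\sum_{s<r}\frac{\eta_s}{r-s}\le C\eta_1\log d.$$

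Since $\sqrt{\delta_r}=\sin\pi t_r\ge2\min(t_r,g)$, the first bound follows. It implies $\eta_r/\delta_r\le C\Lambda^2(\log d)^2/d$.

The large sieve (Montgomery & Vaughan, 1973) states that points $y_r$ separated by at least $b$ modulo one satisfy

$$\sum_r\Big|\sum_{n=1}^d\xi_ne^{2\pi iny_r}\Big|^2\le(d+1/b)\|\xi\|^2.$$

We apply it with $y_r=a_r/d$ and $b=g/d$. Each block of $T$ is a rotation by $\theta_r$ in the frame $B_r$, and $\|B_r\|^2=\|B_r^{-1}\|^2\le2\delta_r^{-1/2}$. For real $\xi$, both $\|X\xi\|^2$ and $\|\xi^\top Q\|^2$ are therefore at most

$$\sum_r\frac{4\eta_r}{\delta_r}\Big|\sum_n\xi_ne^{in\theta_r}\Big|^2\le C\Lambda^2(\log d)^2\|\xi\|^2.$$

By (10) and partial fractions, $\sum_{n\ge0}(kT^nk^\top)z^n=1/p(z)$ for $|z|<1$. Hence $(QX)^{-1}$ is the lower triangular Toeplitz matrix with symbol $p$. Its norm is at most $\max_{|z|=1}|p|=\max_{[-2,2]}|P|$.

On $[-2,x_1]$, the identity $Y=\frac m2cP$ and the bound $|Y|\le2$ give $|P|\le4/(m\eta_m)\le4\Lambda$. On $[x_1,2]$, equation (5) gives

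$$0\le P(x)\le\frac{U(x)(x-x_1)}{\eta_1}\le\frac{m(\pi/2m)^2}{\eta_1}\le4.$$

The last bound now follows from $Q^{-1}=X(QX)^{-1}$. □
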